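# Minimax Sample Complexity of Finite Sums with Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic MISO algorithm of Bietti and Mairal minimizes an average of $n$ randomly perturbed, $\mu$-strongly convex functions at the asymptotic rate $\sigma_p^2/\mu T$. Here $T$ counts perturbed examples, and $\sigma_p^2$ is the gradient variance that perturbations cause at the optimum. We determine, for every $T$ and up to universal constants, the smallest error that any method can guarantee, even if it sees each perturbed loss in full. The rate $\sigma_p^2/\mu T$ cannot begin before $T$ reaches the order of the condition number. We also find a regime that exists neither for plain finite sums nor for i.i.d. data: the optimal error after one pass can be of order $n$ times the optimal error after two.

## 1 Introduction

Training with data augmentation leads to the problem

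$$\min_{x\in\mathbb R^p}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\qquad f_i(x)=\mathbb E_\rho[\tilde f_i(x,\rho)],\tag{1}$$

where $\rho$ is a random perturbation and $h$ is a closed convex penalty. Bietti and Mairal [1] introduced S-MISO for this problem. Its rate depends on the variance $\sigma_p^2$ due to perturbations, whereas the rate of SGD depends on the total variance $\sigma_{\rm tot}^2$. This suggests that, once every example has been seen, (1) is as easy as an i.i.d. problem with variance $\sigma_p^2$.

Each iteration of S-MISO consumes one perturbed example. We ask what can be achieved with $T$ such examples and unlimited computation. For condition number $\kappa$, variance $\sigma_p^2\le\sigma^2$ and $T\ge n$, we prove that the optimal worst-case error is

$$\mathcal E(T)\asymp\frac{\sigma^2}{\mu T}\left(1+\min\left\{\frac{\kappa^2}{T^2},\ \frac{\kappa}{T-n+1}\right\}\right),\tag{2}$$

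where $\asymp$ hides universal constants only.

For $n=1$, and for any $n$ once $T\ge2n$, this is of order $(\sigma^2/\mu T)(1+\kappa/T)$. The comparison with i.i.d. data is therefore correct after two passes. After one pass it fails by a factor of order $\min\{\kappa/n,n\}$ when $\kappa\ge n$, whatever the algorithm. This failure, with its exact dependence on $T-n$, is our main result.

**Related work.** Kulunchakov and Mairal [2] accelerated the transient phase of S-MISO when the variance is bounded at every point. Oracle lower bounds for finite sums [3] rely on queries that reveal only part of a function. If whole functions are revealed, $n$ queries solve an unperturbed sum [4]. Foster et al. [5] study this stronger oracle for i.i.d. data with uniformly bounded variance. Woodworth and Srebro [6] study the cost, for i.i.d. data, of bounding the variance only at the optimum.

The closest upper bounds concern empirical risk minimization (ERM). Liu and Tong [7] show that $O(\kappa+\sigma^2/\mu\epsilon)$ i.i.d. samples suffice under a uniform variance bound. Mourtada and Rosasco [8] obtain a factor $(1+\kappa/T)^2$ in the bias of ridge regression, without a matching lower bound. ERM is known to fail for losses with little or no strong convexity [9, 10, 11] and for nonconvex samples [12]. In those examples another algorithm succeeds, whereas our lower bound covers all algorithms. A gap between one and two samples per source is known in distribution testing [13].

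**Paper organization.** Section 2 presents the model and the hard example, and Section 3 states the bounds that give (2). Appendix A treats methods that freeze their perturbations in advance. The proofs are in Appendices B and C.

## 2 A Hard Example for Smooth Objectives

Write $\tilde f_i(x,\rho)=\phi_i(x,\rho)+\frac\mu2\|x\|^2$, let $x^*$ minimize $F$, and set $\kappa=L/\mu$. As in [1], define

$$\sigma_i^2=\mathbb E_\rho\|\nabla\tilde f_i(x^*,\rho)-\nabla f_i(x^*)\|^2,\qquad\sigma_p^2=\frac1n\sum_i\sigma_i^2,$$

and, when $h=0$, $\sigma_{\rm tot}^2=\sigma_p^2+\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. We assume:

- (H1) **convexity and smoothness**: each $\phi_i(\cdot,\rho)$ is convex and $(L-\mu)$-smooth;
- (H2) **noise at the optimum**: $\sigma_p\le\sigma$, for a given $\sigma>0$.

Assumption (H1) implies all four assumptions of [1].

An algorithm makes at most $T$ *draws*. In a draw, it chooses $i$ and receives the entire function $\phi_i(\cdot,\rho)$ for a fresh, otherwise unobserved $\rho$. It may be adaptive and randomized, and it knows $n,\mu,L,\sigma,h$. We let $\mathcal E(T)$ be the infimum, over algorithms, of the worst value of $\mathbb E[F(\hat x)-F(x^*)]$ over all dimensions and all problems satisfying (H1)–(H2). For $T<n$ it is infinite, since an unseen example may contain an arbitrary linear term.

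**Complexity results.** Table 1 expresses our results as numbers of draws. The noise term of S-MISO is optimal. Its logarithm can be removed, and its term $\kappa$ can be replaced by $\sqrt{\kappa N}$, but no further improvement is possible.

*Table 1: Draws needed for expected error $\epsilon$, with $N=\sigma^2/\mu\epsilon$. The ratio $C_0/\bar\epsilon$ compares the initial error of S-MISO with its noise level.*

| Method | Number of draws |
|---|---|
| S-MISO [1] | $O((n+\kappa)\log(C_0/\bar\epsilon)+N)$ |
| Frozen perturbations (Appendix A) | $\Theta(n+\min\{\kappa^{2/3}N^{1/3},\kappa N\}+N)$ |
| Best possible | $\Theta(n+\sqrt{\kappa N}+N)$ |

Table 2 displays the finer information in (2). Its range of condition numbers is a practical one: the STL-10 experiments of [1] have $n=500$, with the best accuracy at $\kappa\approx10^4$.

*Table 2: Order of the optimal error when $2n\le\kappa\le n^2$.*

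| Budget | $\mathcal E(T)$ |
|---|---|
| $n\le T\le n+n^2/\kappa$ | $\kappa^2\sigma^2/\mu n^3$ |
| $n+n^2/\kappa\le T\le2n$ | $\kappa\sigma^2/(\mu n(T-n))$ |
| $2n\le T\le\kappa$ | $\kappa\sigma^2/\mu T^2$ |
| $T\ge\kappa$ | $\sigma^2/\mu T$ |

**Description of the example.** We divide the examples into groups of size $g$. Each group shares a hidden table of $2^g$ signs, and a draw reveals at most one half of it. One draw from every member leaves one entry unrevealed. We arrange that this entry moves the minimizer too little to be detected through the noise, but in a direction where the unseen perturbations have curvature of order $L$.

The first ingredient is a scalar quadratic. For an integer $1\le J\le(g+1)/2$, set

$$\pi_0=1,\qquad\pi_j=\frac1{2\sqrt{jJ}}\ \ (1\le j\le J),\qquad c_j=\Big(\pi_j\Big/\tbinom gj\Big)^{1/2},\qquad q_j=\frac{c_j}{c_{j-1}}.$$

Below, $A$ ranges over the subsets of $\{1,\dots,g\}$ of size at most $J$. For $k>0$, define

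$$Q_i(z)=\sum_{A\ni i}(z_A-q_{|A|}z_{A\setminus i})^2,\qquad\Phi(z)=\frac12\|z\|^2+\frac k2\sum_{i=1}^gQ_i(z)-z_\emptyset.\tag{3}$$

The second ingredient encodes a table $w:\{0,1\}^g\to\{\pm1\}$. For $\alpha\in\{0,1\}^A$, let $w_A(\alpha)$ be the product of the entries $w(\nu)$ with $\nu|_A=\alpha$. In particular, $w_\emptyset$ is the product of all entries. Given an angle $\eta\in(0,\pi/4)$, let $e_\pm=(\cos\eta,\pm\sin\eta)$, and define the unit vectors

$$U_A^w=\bigotimes_{\alpha\in\{0,1\}^A}e_{w_A(\alpha)}\ \in\ \mathcal H_A:=\bigotimes_{\alpha\in\{0,1\}^A}\mathbb R^2.$$

For a sign $s$, the map $O_s:v\mapsto e_s\otimes\operatorname{diag}(1,s)v$ is an isometry, and $O_se_{s'}=e_s\otimes e_{ss'}$. For $i\in A$ and $a\in\{0,1\}$, let

$$O^w_{A,i,a}=\bigotimes_{\alpha\in\{0,1\}^{A\setminus i}}O_{w_A(\alpha,a)}\ :\ \mathcal H_{A\setminus i}\to\mathcal H_A.$$

Here $(\alpha,a)$ extends $\alpha$ by the value $a$ at $i$. The two output factors associated with $\alpha$ are placed at $(\alpha,a)$ and $(\alpha,1-a)$, in that order. This isometry has two properties:

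- it depends only on the entries $w(\nu)$ with $\nu_i=a$;
- it maps $U^w_{A\setminus i}$ to $U^w_A$, because $w_{A\setminus i}(\alpha)=w_A(\alpha,a)\,w_A(\alpha,1-a)$.

For $x=(x_A)\in\bigoplus_A\mathcal H_A$, put

$$Q^w_{i,a}(x)=\sum_{A\ni i}\|x_A-q_{|A|}O^w_{A,i,a}x_{A\setminus i}\|^2.$$

A perturbation is a pair $\rho=(a,Z)$, consisting of a uniform bit and an independent standard Gaussian. The losses of the group are

$$\phi_i(x,\rho)=\frac\ell2Q^w_{i,a}(x)-\big\langle\beta e_{w_\emptyset}+(0,\sigma Z),\,x_\emptyset\big\rangle,\tag{4}$$

with parameters

$$\ell=\frac{L-\mu}2,\quad k=\frac\ell{\mu n},\quad J=\Big\lceil\frac g2\Big\rceil,\quad\sin^2\eta=\frac2{kJ},\quad\beta=\frac\sigma{\sqrt g\sin\eta},\quad R=\frac{g\beta}{\mu n}.$$

We will always have $k\ge8g$. The group contributes $F^w(x)=\frac\mu2\|x\|^2+\frac1n\sum_{i\le g}\mathbb E_\rho\phi_i(x,\rho)$ to the objective.

**Relationship with earlier constructions.** Attaching a direction to each subset of the data is the classical way to make ERM overfit [9, 10]. The weights $\pi_j\propto j^{-1/2}$ resemble those in Belovs's solution of the quantum adversary bound for group testing [14]. The hidden table is what turns overfitting into an obstacle for every algorithm.

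**Limitations.** We count draws, and our upper bound solves finite sums exactly, so it does not improve the running time of S-MISO. The hard example has dimension doubly exponential in $g$ and Hessians of high rank. We do not claim (2) in fixed dimension, for linear models, or under a uniform variance bound.

## 3 Analysis of the Minimax Error

We first show that the force applied to $z_\emptyset$ in (3) propagates to sets of size about $J$.

**Proposition 1 (Propagation to large sets).** *We have $0<q_j\le1$. If $k\ge8J$, the minimizer $z$ of $\Phi$ is nonnegative and satisfies*

$$\|z\|^2\le1,\qquad Q_i(z)\le\frac J{gk^2},\qquad\sum_A|A|z_A^2\ge\frac J{48},\qquad\sum_{|A|<J}q_{|A|+1}^2z_A^2\ge\frac J{48g}.$$

As a consequence, no point is good for two tables that differ in a single entry.

**Proposition 2 (Cost of one missing entry).** *Let $k\ge8g$. The losses (4) satisfy (H1). The minimizer $X^w$ of $F^w$ is given by $X^w_A=Rz_AU^w_A$, and each loss has gradient variance $\sigma^2$ there. If $w$ and $w'$ differ in exactly one entry, then for every $x$,*

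$$\big(F^w(x)-F^w(X^w)\big)+\big(F^{w'}(x)-F^{w'}(X^{w'})\big)\ge\frac{\mu R^2}{96}.$$

A second draw of any member of a group can reveal its missing entry. We therefore use more groups than there are spare draws, and apply Le Cam's two-point argument to each.

**Theorem 3 (Lower bound for all algorithms).** *There is a universal $c>0$ such that, for every $T\ge n$ and every algorithm, some problem satisfying (H1)–(H2) has*

$$\mathbb E[F(\hat x)-F(x^*)]\ge c\,\frac{\sigma^2}{\mu T}\left(1+\min\left\{\frac{\kappa^2}{T^2},\frac\kappa{T-n+1}\right\}\right).$$

*The problem has quadratic losses and $h=0$. Both $\sigma_{\rm tot}^2$ and $n\mu^2\|x^*\|^2$ are at most $(1+\kappa/n)^3\sigma^2$.*

The last assertion shows that the bound needs only polynomial heterogeneity and initial distance.

**A matching bound by iterate averaging.** Like MISO, the following method stores a table and refreshes one entry at a time. Its entries are whole perturbed losses.

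> **Algorithm 1: Averaged minimizers with refreshed perturbations**
>
> **Input:** a multiple $P$ of $n$, and a number of steps $K\ge0$.
>
> 1. Create $P/n$ slots per example, and fill each with one draw.
> 2. Let $x_0$ minimize the average of the stored losses plus $\frac\mu2\|x\|^2+h(x)$.
> 3. For $t=1,\dots,K$, replace a uniformly chosen slot by a new draw of the same example, and let $x_t$ be the new minimizer.
> 4. Return $\bar x=\frac1{K+1}\sum_{t=0}^Kx_t$.

**Theorem 4 (Error under iterate averaging).** *Under (H1)–(H2), if $K+1\le4P$, then*

$$\mathbb E[F(\bar x)-F(x^*)]\le\frac{\sigma^2}{\mu P}\left(1+\min\left\{\frac{4\kappa}P+\frac{8\kappa^2}{P^2},\ \frac{8\kappa}{K+1}\right\}\right).$$

The proof combines replace-one stability [15] with the stabilizing effect of averaging over resampled data, familiar from bagging [16, 17].

Given $T\ge n$, take $P=n\max\{1,\lfloor T/2n\rfloor\}$ and $K=T-P$. Then $P\ge T/4$ and $(T-n+1)/2\le K+1\le4P$. Since $2\kappa/T\le1+\kappa^2/T^2$, Theorems 3 and 4 prove (2).

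## A Extension to Frozen Perturbations

A natural alternative to S-MISO is to generate $T/n$ perturbed copies of each example and solve the resulting finite sum. This is Algorithm 1 with $P=T$ and $K=0$. Let $\mathcal E_{\rm fr}(T)$ be its worst-case error under (H1)–(H2).

**Theorem 5 (Error with frozen perturbations).** *For every positive multiple $T$ of $n$,*

$$\mathcal E_{\rm fr}(T)\asymp\frac{\sigma^2}{\mu T}\left(1+\min\left\{\frac{\kappa^2}{T^2},\kappa\right\}\right).$$

This is (2) with $n$ replaced by $T$. Freezing is thus optimal for one pass, but it gains nothing from knowing that several draws come from the same example. For $T\ge2n$, it loses a factor of order $1+\min\{\kappa/T,T\}$.

## B Proofs for the Minimax Error (Section 3)

### B.1 Proof of Proposition 1 (Propagation to large sets)

The sequence $(\pi_j)$ is nonincreasing and $j\le(g+1)/2$, so

$$q_j^2=\frac{\pi_j}{\pi_{j-1}}\cdot\frac j{g-j+1}\le1.$$

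Comparison with integrals gives

$$\sum_{j=1}^J\pi_j\le1,\qquad\sum_{j=1}^J\frac1{j\pi_j}\le4J,\qquad\sum_{j=1}^Jj\pi_j\ge\frac J3.\tag{5}$$

By uniqueness and symmetry, $z_A=c_{|A|}u_{|A|}$, where $u$ minimizes

$$\frac12\sum_{j=0}^J\pi_ju_j^2+\frac k2\sum_{j=1}^Jj\pi_j(u_j-u_{j-1})^2-u_0.$$

Taking absolute values does not increase this expression, so $u\ge0$. Let $m_j=\sum_{l\ge j}\pi_lu_l$. Differentiating along the indicator of the levels $l\ge j$ yields

$$m_0=1,\qquad kj\pi_j(u_{j-1}-u_j)=m_j\quad(j\ge1).$$

Hence $u$ is nonincreasing. Since $\sum_{j\ge0}\pi_j\le2$, we get $1/2\le u_0\le1$, and $m_j\le1-u_0\le1/2$ for $j\ge1$. By (5), $u_0-u_J\le2J/k\le1/4$, so every $u_j$ is at least $1/4$.

It follows that $\|z\|^2\le u_0m_0\le1$, and

$$Q_i(z)=\frac1g\sum_{j\ge1}\frac{m_j^2}{k^2j\pi_j}\le\frac J{gk^2},\qquad\sum_A|A|z_A^2=\sum_{j\ge1}j\pi_ju_j^2\ge\frac J{48}.$$

The last sum in the statement equals $\sum_{j\ge1}q_j^2\pi_{j-1}u_{j-1}^2$. It is at least $J/48g$, because $q_j^2\pi_{j-1}\ge j\pi_j/g$. ∎

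### B.2 Proof of Proposition 2 (Cost of one missing entry)

**Smoothness.** For fixed $i$, the pairs $\{A,A\setminus i\}$ are disjoint. Thus $0\le Q^w_{i,a}(x)\le2\|x\|^2$, and the Hessian of (4) lies between $0$ and $2\ell I=(L-\mu)I$.

**Minimizer and variance.** Write $O=O^w_{A,i,a}$. We have

$$X^w_A-q_{|A|}OX^w_{A\setminus i}=R(z_A-q_{|A|}z_{A\setminus i})U^w_A,\qquad O^\top U^w_A=U^w_{A\setminus i}.$$

Therefore $Q^w_{i,a}(X^w)=R^2Q_i(z)$. Moreover, for every $A$, block $A$ of $\nabla Q^w_{i,a}(X^w)$ equals $R\,\partial_AQ_i(z)\,U^w_A$. This does not depend on $a$, so only $Z$ contributes to the gradient variance, which is $\sigma^2$. Since

$$F^w(x)=\mu\Big(\frac12\|x\|^2+\frac k4\sum_{i,a}Q^w_{i,a}(x)-R\langle U^w_\emptyset,x_\emptyset\rangle\Big),$$

block $A$ of $\nabla F^w(X^w)$ is $\mu R\,\partial_A\Phi(z)\,U^w_A=0$. Consequently,

$$F^w(x)-F^w(X^w)=\frac\mu2\|x-X^w\|^2+\frac{\mu k}4\sum_{i,a}Q^w_{i,a}(x-X^w).\tag{6}$$

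**Two neighboring tables.** Let $w$ and $w'$ differ only at $\nu$. Fix $i\in A$ and take $a=\nu_i$. Let $V_\pm\subset\mathcal H_A$ be the subspace of tensors whose factor at position $\nu|_A$ is $e_\pm$.

The signs $w_A(\nu|_A)$ and $w'_A(\nu|_A)$ are opposite. So the range of $O^w_{A,i,a}$ lies in one of these subspaces, and the range of $O^{w'}_{A,i,a}$ lies in the other. These ranges contain $X^w_A$ and $X^{w'}_A$, respectively. The terms indexed by $A$ in $Q^w_{i,a}(x-X^w)$ and $Q^{w'}_{i,a}(x-X^{w'})$ therefore sum to at least

$$\operatorname{dist}^2(x_A,V_+)+\operatorname{dist}^2(x_A,V_-)\ge2\sin^2\eta\,\|x_A\|^2.$$

The inequality follows from $e_+e_+^\top+e_-e_-^\top=\operatorname{diag}(2\cos^2\eta,2\sin^2\eta)\preceq2\cos^2\eta\,I$.

Now add (6) for $w$ and $w'$. Using $\sin^2\eta=2/kJ$ and $\|X^w_A\|=\|X^{w'}_A\|=Rz_A$, the sum is at least

$$\mu\sum_A\Big[(\|x_A\|-Rz_A)^2+\frac{|A|}J\|x_A\|^2\Big].$$

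For $0\le\gamma\le1$, we have $(t-b)^2+\gamma t^2\ge\gamma b^2/(1+\gamma)\ge\gamma b^2/2$. The sum is thus at least $\frac{\mu R^2}{2J}\sum_A|A|z_A^2\ge\mu R^2/96$. ∎

### B.3 Proof of Theorem 3 (Lower bound for all algorithms)

We bound the average error over two random families of problems, and keep the larger bound.

**An elementary family.** Let $p=2T$, let $s$ be uniform in $\{\pm1\}^p$, and set $\theta=\sigma s/\mu p$. With $\rho$ uniform in $\{1,\dots,p\}$, give every example the loss

$$\phi_i(x,\rho)=-\sigma s_\rho x_\rho+\frac{L-\mu}2(x_\rho-\theta_\rho)^2.$$

Then $x^*=\theta$, $\sigma_p=\sigma_{\rm tot}\le\sigma$ and $n\mu^2\|x^*\|^2\le\sigma^2$. The error at $x$ is $\frac12(\mu+\frac{L-\mu}p)\|x-\theta\|^2$. At least $T$ signs remain unseen, and they are conditionally uniform. The expected error is therefore at least

$$\frac{\sigma^2}{8\mu T}\Big(1+\frac{\kappa-1}{2T}\Big)\ge\frac{\sigma^2}{16\mu T}\Big(1+\frac\kappa T\Big).\tag{7}$$

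**The main family.** Let $r=T-n$ and

$$g=\min\Big\{\Big\lfloor\frac k8\Big\rfloor,\Big\lfloor\frac n{8(r+1)}\Big\rfloor\Big\}.$$

If $g=0$, then $\kappa\le17T$ or $T\le9(r+1)$. The minimum in the theorem is then at most $17\kappa/T$, and (7) suffices. Otherwise,

$$k\ge\frac\kappa{4n},\qquad g\ge\frac1{64}\min\Big\{\frac\kappa n,\frac n{r+1}\Big\}.\tag{8}$$

Form $M=\lfloor n/g\rfloor$ disjoint groups of size $g$, so that $M\ge8(r+1)$ and $M\ge n/2g$. Each group has the losses (4), on its own block of variables and with its own independent uniform table. Leftover examples have zero loss.

Set $\delta=\mu R^2/192$ and $\tau=n\sqrt{2\mu\delta}$. Give each of the $n$ examples an additional private coordinate $x_{(i)}$, and add $\tau s_ix_{(i)}$ to its loss, where the $s_i$ are independent uniform signs. By Proposition 2, (H1)–(H2) hold. The error is a sum of nonnegative terms, one per group and one per private coordinate.

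**Cost of skipping an example.** The optimal value of $x_{(i)}$ is $-\tau s_i/\mu n$. The run does not depend on $s_i$ until example $i$ is drawn. The expected error in this coordinate is hence at least

$$\frac{\tau^2}{2\mu n^2}\,\mathbb P(i\text{ is never drawn})=\delta\,\mathbb P(i\text{ is never drawn}).\tag{9}$$

**Cost of a group.** Call a group *revisited* if one of its examples is drawn twice. We claim that

$$\mathbb E[\text{error in the group}]+\delta\,\mathbb P(\text{the group is revisited})\ge\delta/4.\tag{10}$$

Generate the perturbations of every example in advance, and let $(a_i,Z_i)$ be the first perturbation of member $i$ of the group. None of the forms $Q^w_{i,a_i}$ depends on the entry of $w$ at $\nu=(1-a_i)_{i\le g}$.

Condition on the bits $a_i$, all other entries of $w$, the signs $s_i$, everything concerning the other groups, and the algorithm's internal randomness. Two equally likely tables remain, with opposite values of $w_\emptyset$. The first losses of the members of the group are now determined by

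$$y=\big(\sigma w_\emptyset/\sqrt g+\sigma Z_i\big)_{i\le g}.$$

Its two possible densities $p_\pm$ are Gaussian, with covariance $\sigma^2I$ and means at distance $2\sigma$. Thus $\int\min(p_+,p_-)=\mathbb P(|Z|\ge1)\ge1/4$.

Whether the group is revisited is a function of $y$, and so is the output when it is not revisited. For each $y$, add the quantity "error in the group plus $\delta\cdot\mathbf 1\{\text{revisited}\}$" over the two tables. If the group is revisited, the sum is at least $2\delta$. If it is not, the same holds by Proposition 2. Integrating against $\frac12\min(p_+,p_-)$ proves (10).

**Summing the costs.** The number of revisited groups is at most $r$ plus the number of examples never drawn. Adding (9) and (10), the expected error is at least

$$\delta\Big(\frac M4-r\Big)\ge\frac{\delta n}{16g}=\frac{kJ\sigma^2}{6144\,\mu n},$$

where we used $\mu^2n^2R^2=gkJ\sigma^2/2$. By (8), $J\ge g/2$ and $T\ge n$, this is at least a universal constant times $\frac{\sigma^2}{\mu T}\min\{\kappa^2/T^2,\kappa/(r+1)\}$. Together with (7), this gives the lower bound.

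**Size of the instance.** Since $J\le g\le k/8$, we have $\mu^2n^2R^2\le k^3\sigma^2/128$. First, $\|x^*\|^2\le MR^2+2n\delta/\mu\le2nR^2$. Next, Proposition 1 gives $Q^w_{i,a}(X^w)\le R^2/k^2$, so

$$\|\mathbb E_\rho\nabla\phi_i(x^*,\rho)\|\le\sqrt2\,\ell R/k+\beta+\tau\le3\mu nR.$$

The vectors $\nabla f_i(x^*)$ are obtained from these by subtracting their average over $i$. Hence $\sigma_{\rm tot}^2\le\sigma^2+9\mu^2n^2R^2$. Both size bounds now follow from $k\le\kappa/n$. ∎

### B.4 Proof of Theorem 4 (Error under iterate averaging)

We index losses by their slots $j=1,\dots,P$. Let $\omega=(\omega_j)$ be the stored perturbations and $X(\omega)$ the corresponding minimizer. The successive tables $\omega^0,\dots,\omega^K$ form a stationary Markov chain.

**Error on the stored losses.** Let $\psi=\frac\mu2\|\cdot\|^2+h$, $v_j(\rho)=\nabla\phi_j(x^*,\rho)$ and $\bar v=\frac1P\sum_j\mathbb Ev_j$. Optimality of $x^*$ gives $-\bar v\in\partial\psi(x^*)$. Define the nonnegative convex functions

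$$D_0(x)=\psi(x)-\psi(x^*)+\langle\bar v,x-x^*\rangle,$$

$$D_j(x,\rho)=\phi_j(x,\rho)-\phi_j(x^*,\rho)-\langle v_j(\rho),x-x^*\rangle.$$

Then $F(x)-F(x^*)=D_0(x)+\frac1P\sum_j\mathbb E_\rho D_j(x,\rho)$.

Put $D_\omega=D_0+\frac1P\sum_jD_j(\cdot,\omega_j)$ and $\zeta=\frac1P\sum_jv_j(\omega_j)-\bar v$, so that $\mathbb E\|\zeta\|^2\le\sigma^2/P$. The point $X$ minimizes $D_\omega(x)+\langle\zeta,x-x^*\rangle$. With $d=\|X-x^*\|$, strong convexity gives

$$\frac\mu2d^2\le D_\omega(X)\le\|\zeta\|d-\frac\mu2d^2.$$

Therefore

$$\mathbb E\|X-x^*\|^2\le\frac{\sigma^2}{\mu^2P},\qquad\mathbb ED_\omega(X)\le\frac{\sigma^2}{2\mu P}.\tag{11}$$

**Reduction to stability.** Let $\rho'$ be an independent perturbation. Write $\omega^{(j)}$ for $\omega$ with slot $j$ set to $\rho'$, and define

$$\bar x^j=\frac1{K+1}\sum_tX\big((\omega^t)^{(j)}\big),\qquad\Delta^2=\frac1P\sum_j\mathbb E\|\bar x-\bar x^j\|^2.$$

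Each $(\omega^t)^{(j)}$ has the stationary law. By Jensen's inequality, $\mathbb ED_j(\bar x^j,\rho')\le\mathbb ED_j(X,\omega_j)$ and $\mathbb ED_0(\bar x)\le\mathbb ED_0(X)$.

A nonnegative $L$-smooth function $D$ satisfies $\|\nabla D\|^2\le2LD$, and hence $D(x)\le2D(x')+L\|x-x'\|^2$. Applying this to $D_j(\cdot,\rho')$ at $\bar x$ and $\bar x^j$, and using (11), gives

$$\mathbb E[F(\bar x)-F(x^*)]\le\frac{\sigma^2}{\mu P}+L\Delta^2.\tag{12}$$

**First bound on $\Delta$.** Let $X'=X(\omega^{(j)})$. The objectives defining $X$ and $X'$ share a $\mu$-strongly convex part, namely everything except slot $j$. Strong monotonicity of its subdifferential yields

$$\mu P\|X-X'\|\le\|\nabla\phi_j(X,\omega_j)-\nabla\phi_j(X',\rho')\|.$$

Write $\nabla\phi_j=v_j+\nabla D_j$, and note that $(X,\omega_j)$ and $(X',\rho')$ have the same law. The expected square of the right side is then at most $4\sigma_j^2+16L\,\mathbb ED_j(X,\omega_j)$. Averaging over $j$, and using (11) and Jensen's inequality over $t$, we obtain

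$$\Delta^2\le\frac{4\sigma^2}{\mu^2P^2}\Big(1+\frac{2\kappa}P\Big).\tag{13}$$

**Second bound on $\Delta$.** Say that a function of $\omega$ has *type* $S$ if it depends only on $(\omega_j)_{j\in S}$ and has mean zero in each of these variables. Functions of different types are orthogonal. Every square-integrable function is a sum of one function of each type [18], so we can write $X-x^*=\sum_SX_S$.

A function of type $S$ is an eigenfunction of the chain, with eigenvalue $1-|S|/P$. Different types are thus orthogonal at all time lags. Summing the geometric series shows that averaging over $K+1$ consecutive times multiplies the second moment by at most $\lambda_{|S|}$, where

$$\lambda_0=1,\qquad\lambda_s=\min\Big\{1,\frac{2P}{s(K+1)}\Big\}\quad(s\ge1).$$

For fixed $\rho'$,

$$X(\omega)-X(\omega^{(j)})=\sum_{S\ni j}\big(X_S(\omega)-X_S(\omega^{(j)})\big).$$

The terms on the right have the distinct types $S$ and $S\setminus j$. Since $(\lambda_s)$ is nonincreasing, averaging over $t$, $\rho'$ and $j$ gives

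$$\Delta^2\le\frac2P\sum_{S\ne\emptyset}|S|\,\lambda_{|S|-1}\,\mathbb E\|X_S\|^2\le\frac8{K+1}\cdot\frac{\sigma^2}{\mu^2P}.\tag{14}$$

The last step uses (11), with $K+1\le4P$ when $|S|=1$ and $|S|/(|S|-1)\le2$ otherwise. Substituting (13) and (14) into (12) proves the theorem. ∎

## C Proof for Frozen Perturbations (Appendix A)

The upper bound in Theorem 5 is Theorem 4 with $P=T$ and $K=0$.

For the lower bound, take $g=T$ and $k=\ell/\mu T$ in (3). If $k<8$, then $\kappa\le17T$ and (7) suffices. Otherwise let $J=\min\{\lfloor k/8\rfloor,\lceil T/2\rceil\}$.

Take an alphabet of $(T+1)^2$ letters, with one scalar coordinate $x_A$ for each set of at most $J$ letters. For a letter $a$, let

$$Q_a(x)=\sum_{A\ni a}(x_A-q_{|A|}x_{A\setminus a})^2.$$

A perturbation consists of a uniform letter $a$ and an independent uniform sign $s$. Every example has the loss $\frac\ell2Q_a(x)-\sigma sx_\emptyset$, and $h=0$. Then (H1) holds, $x^*=0$ and $\sigma_p=\sigma$.

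Suppose that the $T$ sampled letters are distinct, and let $S$ be their set. The frozen objective does not couple the coordinates $A\subseteq S$ with the others. Its minimizer $\hat x$ therefore vanishes on the others. On subsets of $S$ it equals $\xi z$, where $z$ minimizes (3) and

$$\xi=\frac\sigma{\mu T}\sum_{t=1}^Ts_t,\qquad\mathbb E\xi^2=\frac{\sigma^2}{\mu^2T}.$$

For every letter $a'\notin S$, Proposition 1 gives

$$Q_{a'}(\hat x)=\xi^2\sum_{A\subseteq S,\ |A|<J}q_{|A|+1}^2z_A^2\ge\frac{\xi^2J}{48T}.$$

The sampled letters and an independent uniform $a'$ are all distinct with probability at least $1/2$, independently of $\xi$. Hence

$$\mathbb E[F(\hat x)-F(x^*)]\ge\frac\ell2\,\mathbb EQ_{a'}(\hat x)\ge\frac{\ell J\sigma^2}{192\,\mu^2T^2}.$$

Finally, $\ell\ge L/4$ and $J\ge\frac1{64}\min\{\kappa/T,T\}$. Combining this bound with (7) proves Theorem 5. ∎
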